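# MINIMAX BOUNDS FOR RECOVERING A POLYNOMIAL CLASS BOUNDARY UNDER GAUSSIAN ERRORS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian classification model of Zalessky and Lukashevich. A point is drawn from a known a priori measure on $\mathbb R^k$, labelled by the sign of an unknown polynomial of degree at most $d$, where $d\ge2$ is fixed, and observed with an additive Gaussian error of known fixed variance. For the Gaussian a priori measure and odd $d$, we prove that the sample size needed to recover the classes with expected error $\varepsilon$ is
$$k^d\varepsilon^{-2}+k\,\varepsilon^{-2d},$$
up to a factor $\varepsilon^{-o(1)}$ that does not depend on $k$. The same holds for even $d$ if the labels are reversed with a known probability in $(0,1/2)$. For even $d$ and exact labels, our bounds differ by a further factor $\varepsilon^{-1}$ in the second term. The lower bounds also hold for the uniform measure on the cube, where we prove the upper bound in each fixed dimension.

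## 1. Introduction

In many classification problems the class of an object depends on features that can only be measured with error. Zalessky and Lukashevich [16] modelled this by two disjoint sets $\Omega_0,\Omega_1\subset\mathbb R^k$ that generate the observations through a known a priori measure. They proved consistency of a likelihood estimator for identifiable parametric families of sets, provided that the class frequencies equal the a priori measures of the sets. Their main example is separation by a polynomial surface. They remark that many observations are then needed when $k$ is large, but give no rate. We ask how many are needed.

Minimax rates for classification with errors in variables were obtained in [11, 12] for nonparametric classes and ordinary smooth errors, in fixed dimension. Under Gaussian errors, even convex sets can be estimated only at logarithmic rates [2]. A set given by one polynomial inequality behaves better, since it depends Hölder continuously on finitely many of its moments [13]. For degree $d$ and a log-concave measure, the exponent $1/(d+1)$ holds in every dimension [6]. Combined with unbiased estimators of the moments, this shows that $O(k^d\varepsilon^{-2d-2})$ observations suffice for accuracy $\varepsilon$ under the Gaussian a priori measure. We know of no better bound that follows from earlier work.

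That bound multiplies the number of parameters by the cost of inverting the noise. We show that the two difficulties add instead. For the Gaussian a priori measure, $(k^d\varepsilon^{-2}+k\varepsilon^{-2d})\varepsilon^{-o(1)}$ observations suffice. Both terms are necessary if $d$ is odd or the labels are noisy. For cubic surfaces, for example, $k^3\varepsilon^{-8}$ is replaced by $k^3\varepsilon^{-2}+k\varepsilon^{-6}$. In particular, although the model is parametric, no estimator converges uniformly faster than $n^{-1/6}$ for cubics, even on the cube and with classes of nearly equal size.

It is useful to compare this with finite Gaussian mixtures, where the observations are generated by points rather than sets. There the one-dimensional rate comes from moment matching [8], and the multidimensional rate is also a sum of two terms [7]. The centres of such a mixture lie in a subspace of bounded dimension. A polynomial surface has no such reduction, so another argument is needed.

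For the lower bound we deform $d$ close sheets of the surface while keeping $d-1$ transversal moments fixed. For the upper bound we attach a test polynomial to every pair of surfaces, and prove that the large components of this polynomial depend on few parameters. The proof uses Kane's decomposition of Gaussian polynomials [9].

## 2. Description of the model and of the classifier

Fix an integer $d\ge2$ and numbers $\sigma>0$ and $0\le\alpha<1/2$. The a priori measure $\mu$ is either the standard Gaussian measure on $\mathbb R^k$ or the uniform measure on $[-1/2,1/2]^k$. Let $\mathcal P_b$ be the space of polynomials of degree at most $b$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. A set is *admissible* if it has the form $\{P>0\}$ with $0\ne P\in\mathcal P_d$.

Let $\Omega_1$ be an unknown admissible set and $\Omega_0$ its complement. The learning sample consists of $n$ independent copies of $(X,\Xi)$, where
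$$X=Y+\sigma W,\qquad Y\sim\mu,\qquad W\sim N(0,I_k),$$
and $\Xi$ is the label $1_{\Omega_1}(Y)$, reversed with probability $\alpha$. The reversal, $Y$ and $W$ are independent, and $\mu,\sigma,\alpha$ are known. We compare the minimax risk
$$R(n,k)=\inf_{\widehat\Omega}\ \sup_{\Omega_1}\ \mathsf E\,\mu(\widehat\Omega\triangle\Omega_1)$$
with
$$r(n,k)=\min\Big\{1,\ \Big(\frac{k^d}{n}\Big)^{1/2}+\Big(\frac kn\Big)^{1/(2d)}\Big\}.$$

*Remark 2.1.* For $\alpha=0$ this is the model of [16] with a Gaussian kernel and class frequencies $\mu(\Omega_\ell)$.

Unless stated otherwise, positive constants $c,C$ depend on $d,\sigma,\alpha$ and the fixed parameters of the statement at hand, but not on $k,n,\varepsilon$. For every log-concave probability measure, every nonzero $f\in\mathcal P_b$ and $1\le s<\infty$, one has [4]
$$\|f\|_{L^s}\le C_{b,s}\|f\|_{L^1},\qquad \mathsf P\big(|f|\le t\|f\|_{L^2}\big)\le C_b\,t^{1/b}. \tag{1}$$
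In particular, $\|fg\|\le C\|f\|\|g\|$ for polynomials of bounded degree. In the Gaussian case, hypercontractivity gives $\|f\|_{L^s}\le s^{b/2}\|f\|$ for $s\ge2$.

We now define the classifier. For $T\in\mathcal P_d$ put $\widetilde T(x)=\mathsf E\,T(x+\mathrm i\sigma W)$. This real polynomial satisfies $\mathsf E(\widetilde T(X)\mid Y)=T(Y)$. Let
$$L_A(T)=\int_AT\,d\mu,\qquad \widehat L(T)=\frac1n\sum_{i=1}^n\frac{\Xi_i-\alpha}{1-2\alpha}\,\widetilde T(X_i).$$
Then $\widehat L$ is an unbiased estimator of $L_{\Omega_1}$.

Given $\varepsilon>0$, choose a finite family $\mathcal N$ of admissible sets that is an $\varepsilon^{2d+2}$-net of all admissible sets for the distance $\mu(A\triangle B)$. It exists because $P\mapsto\{P>0\}$ is continuous on the unit sphere of $\mathcal P_d$. Fix a defining polynomial for each member.

Let $A=\{P>0\}$ and $B=\{Q>0\}$ be members with $\mu(A\triangle B)\ge\varepsilon$. Up to a null set, $A\triangle B$ is $E=\{PQ<0\}$. Multiply $P$ and $Q$ by positive numbers so that
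$$\int_E|P|\,d\mu=\int_E|Q|\,d\mu=\mu(E). \tag{2}$$
The *test* $T_{A,B}$ is the element of least norm in the segment $\{tP-(1-t)Q:0\le t\le1\}$. Thus
$$T_{B,A}=-T_{A,B},\qquad L_A(T_{A,B})-L_B(T_{A,B})=\mu(E)\ge\varepsilon. \tag{3}$$

We *accept* $A\in\mathcal N$ if $|\widehat L(T_{A,B})-L_A(T_{A,B})|<\varepsilon/2$ for all such $B$. By (3), any two accepted sets are at distance less than $\varepsilon$. The classifier $\widehat\Omega_{n,\varepsilon}$ is the first accepted set in a fixed ordering, or the empty set if none is accepted.

## 3. A lower bound for all classifiers

We begin with subsets of the line whose first moments agree. The construction uses the classical exponential transform from Markov's moment problem [10].

**Proposition 3.1.** *For every $j\ge1$ there is a polynomial $p_j(t,\beta)$ of total degree $j$, monic of degree $j$ in $t$, with $p_j(t,0)=\prod_{i=1}^j(t-i)$ and the following property. Put $S_\beta=\{t:p_j(t,\beta)>0\}$ and $h_\beta=1_{S_\beta}-1_{S_0}$. For every real $\beta$, the function $h_\beta$ vanishes for $|t|>C_j(1+|\beta|)$, and*
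$$\int t^lh_\beta(t)\,dt=0\quad(0\le l\le j-2),\qquad \int t^{j-1}h_\beta(t)\,dt=(-1)^{j+1}\beta. \tag{4}$$

*Proof.* Let $F$ and $G$ be the products of $t-i$ over the odd and the even $i\in\{1,\dots,j\}$, respectively. They are coprime, so $UG-FV=1$ for some $U,V$ with $\deg U<\deg F$ and $\deg V<\deg G$. Put
$$F_\beta=F+\beta U,\qquad G_\beta=G+\beta V,\qquad p_j=F_\beta G_\beta .$$

At the roots of $F$ the values $U=1/G$ alternate in sign. Hence, for $\beta\ne0$, the polynomial $F_\beta$ has an odd number of roots, counted with multiplicity, in each of the $\deg F-1$ gaps between them. All its roots are therefore real and simple. The same is true of $G_\beta$.

Since $UG_\beta-F_\beta V=1$, the two factors have no common root. By continuity, the roots $t_1(\beta)<\dots<t_j(\beta)$ of $p_j$ belong alternately to $F_\beta$ and $G_\beta$. Cauchy's bound gives $|t_i(\beta)|\le C_j(1+|\beta|)$.

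Integrating between the roots, we obtain for large $t$
$$(-1)^{j+1}\int\frac{h_\beta(s)}{t-s}\,ds=\ln\frac{F_\beta(t)G(t)}{F(t)G_\beta(t)}=\ln\Big(1+\frac{\beta}{F(t)G_\beta(t)}\Big)=\beta t^{-j}+O(t^{-j-1}).$$
Comparing powers of $1/t$ proves (4). □

**Example 3.1.** We have $p_2=(t-1-\beta)(t-2-\beta)$ and $p_3=(s^2+\beta s-1)(s+\beta)$, where $s=t-2$.

**Theorem 3.1.** *Let $\mu$ be Gaussian or uniform on the cube, and let $n,k\ge1$.*

a) *If $d$ is odd or $\alpha>0$, then $R(n,k)\ge c\,r(n,k)$.*

b) *If $d$ is odd and $0<\gamma<1/2$, the same bound holds when the supremum is restricted to sets with $\gamma\le\mu(\Omega_1)\le1-\gamma$.*

c) *If $d$ is even and $\alpha=0$, then $R(n,k)\ge c\min\{1,(k^d/n)^{1/2}+(k/n)^{1/(2d-1)}\}$.*

*Proof.* Let $j\in\{1,d\}$ and let $\varepsilon$ be smaller than a suitable constant. Write $y=(y_1,y')$. For a polynomial $w(y')$ of degree at most $d/j$ with $\|w\|\le1$, the set
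$$A_w=\{y:\ p_j(y_1/\varepsilon,\,w(y'))>0\}$$
is admissible. The polynomials $w$ form the unit ball of a space of dimension $D_j\ge k^{d/j}/d!$. Choose $M\ge4^{D_j}$ of them at mutual distances at least $1/4$.

Let $w\ne w'$ be two of these. By (1) and the Paley–Zygmund and Chebyshev inequalities, we have $|w-w'|\ge1/8$ and $|w|+|w'|\le C$ on a set of $y'$ of probability at least $c$. For such $y'$, the last identity in (4) shows that $S_w\triangle S_{w'}$ has length at least $c$, and this set lies in a fixed bounded interval. Therefore
$$\mu(A_w\triangle A_{w'})\ge c\varepsilon. \tag{5}$$

Next consider the one-dimensional model with the class $\varepsilon S_\beta$. Let $\pi_\beta(x,\ell)$ be the density of $(X,\Xi)$, and let $\omega$ and $\varphi$ be the densities of $Y$ and $\sigma W$. For $\beta=0$ put $\kappa=\min_\ell\mathsf P(|Y|\le1/4,\ \Xi=\ell)$. Then $\kappa\ge c$ if $j$ is odd or $\alpha>0$, and $\kappa\ge c\varepsilon$ in all cases. Moreover,
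$$\pi_0(x,\ell)\ge c\kappa\,\varphi(x)e^{-C|x|}. \tag{6}$$

Put $\tau=C_j\varepsilon(1+|\beta|)$. If $\tau\le1/4$, then (4) and Taylor's formula for $y\mapsto\omega(y)\varphi(x-y)$ give
$$|\pi_\beta-\pi_0|(x,\ell)\le\Big|\int h_\beta(y/\varepsilon)\,\omega(y)\varphi(x-y)\,dy\Big|\le C\tau^j\varphi(x)e^{C|x|}.$$
By (6), the Kullback–Leibler divergence satisfies $\mathrm{KL}(\pi_\beta,\pi_0)\le\chi^2(\pi_\beta,\pi_0)\le C\tau^{2j}/\kappa$. If $\tau>1/4$, then (6) and $\pi_\beta\le C$ give $\mathrm{KL}(\pi_\beta,\pi_0)\le C+\ln(1/\kappa)$, which is again at most $C\tau^{2j}/\kappa$.

In the $k$-dimensional model, revealing the last $k-1$ coordinates of $Y$ can only increase the divergence. The divergence between the laws of one observation under $A_w$ and $A_0$ is thus at most
$$C\kappa^{-1}\varepsilon^{2j}\int(1+|w|)^{2j}\,d\mu\le C\varepsilon^{2j}/\kappa .$$

If $n\varepsilon^{2j}/\kappa\le ck^{d/j}$, the divergence for the whole sample is at most $\frac14\ln M$. By Fano's inequality, every procedure then misidentifies $w$ with average probability at least $1/4$, and (5) gives $R(n,k)\ge c\varepsilon$. Taking the largest permitted $\varepsilon$ for $j=1$ and for $j=d$ proves a) and c).

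For odd $j$ we have $\mu(A_w\triangle\{y_1>0\})\le C\varepsilon$, which proves b). □

## 4. Properties of the classifier

The measure $\mu$ is Gaussian in this section, except in Proposition 4.4. Let $\mathcal H_b$ be the span of the Hermite polynomials of degree $b$, and let $f^{[b]}$ be the projection of $f$ onto it. We use the following result.

**Lemma 4.1** (Kane [9, Proposition 11]). *Let $b\ge2$ and $c,M>0$. Suppose that $f\in\mathcal P_b$, $\|f\|\le1$, and $\mu(|\nabla f|<\tau)>\tau^M$. Then there are at most $C$ pairs of polynomials $g_i,h_i$ of degrees less than $b$, with $\deg g_i+\deg h_i=b$, such that*
$$\|g_i\|\,\|h_i\|\le C\tau^{-c},\qquad\Big\|\Big(f-\sum_ig_ih_i\Big)^{[b]}\Big\|\le C\tau^{1-c}.$$
*Here $C$ depends only on $b,c,M$.*

We first express two polynomials through boundedly many coordinates whose joint law is nearly invariant under small shifts. This is a variant of the decompositions in [5, 9], and we prove the form that we need. When the variables $z_i$ carry weights $b_i$, the monomial $\prod z_i^{a_i}$ has *weighted degree* $\sum a_ib_i$.

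**Proposition 4.1.** *For $0<\theta<1$ and $N\ge1$ there are $m_0$ and $\varepsilon_0>0$, independent of $k$, with the following property. Let $\varepsilon<\varepsilon_0$, and let $P,Q\in\mathcal P_d$ have norms at most $\varepsilon^{-N}$. Then there are*

- *a map $u=(u_1,\dots,u_m)$ with $1\le m\le m_0$, $u_i\in\mathcal H_{b_i}$, $1\le b_i\le d$ and $\|u_i\|\le m_0$;*
- *polynomials $p,q$ on $\mathbb R^m$ of weighted degree at most $d$,*

*such that $\|P-p(u)\|\le\varepsilon^N$, $\|Q-q(u)\|\le\varepsilon^N$, and the law $\nu$ of $u$ satisfies*
$$\nu(S)\le3\,\nu(S+v)+\varepsilon^N\qquad\text{for all Borel }S\subset\mathbb R^m\text{ and }|v|\le\varepsilon^\theta. \tag{7}$$

*Proof.* If the statement fails, there is a sequence of instances whose $s$-th member has $\varepsilon<1/s$ and has no such representation with $m_0=s$. It suffices to construct representations with a fixed $m_0$ along a subsequence.

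All objects below depend on $s$, while constants do not. A quantity is *moderate* if it is $O(\varepsilon^{-M})$ for some $M$, and *negligible* if it is $O(\varepsilon^M)$ for every $M$. For polynomials and matrices these words refer to the norm. Put $\rho=\varepsilon^{\theta/3}$ and $\tau=\rho^{1/(6d+6)}$.

*Step 1: choice of coordinates.* Call an element of $\mathcal H_b$ *decomposable* if it equals $(\sum g_ih_i)^{[b]}$, where the number of terms is bounded, the $g_i,h_i$ are moderate and of degrees less than $b$, and $\deg g_i+\deg h_i\le b$. Consider a tuple $\mathbf w$ of elements of $\mathcal H_b$ with bounded norms. Call it *reducible* if, along some subsequence, $\|a\cdot\mathbf w-w_0\|\le\tau$ for a unit vector $a$ and a decomposable $w_0$. Irreducibility passes to subsequences.

We prove the following claim by induction on $b$. Given $M$ and finitely many moderate polynomials in $\mathcal P_b$, there are a subsequence and irreducible, possibly empty, tuples in $\mathcal H_1,\dots,\mathcal H_b$ such that each given polynomial $F$ is within $O(\varepsilon^M)$ of a polynomial in their entries of weighted degree at most $\deg F$.

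The case $b=0$ is trivial. For $b\ge1$ we may assume that the degrees do not depend on $s$. Let $F_1,\dots,F_l$ be the given polynomials of degree $b$. We maintain a representation
$$(F_i^{[b]})_{i\le l}=\Phi\mathbf w+(\text{decomposable elements})+O(\varepsilon^M),$$
where $\Phi$ is a moderate matrix with at most $l$ columns. Initially $w_i=F_i^{[b]}/\|F_i^{[b]}\|$. We repeat two operations, passing to a subsequence each time.

- If the least singular value of $\Phi$ is at most $\varepsilon^M$ along a subsequence, we make an orthogonal change of $\mathbf w$ and delete one entry.
- Otherwise, if $\mathbf w$ is reducible, an orthogonal change gives $w_1=w_0+\tau w_1'$ with $w_0$ decomposable and $\|w_1'\|\le1$. We replace $w_1$ by $w_1'$.

A replacement multiplies one column of $\Phi$, and hence the product of its singular values, by $\tau$. This product is moderate at the start and after each deletion, and it exceeds $\varepsilon^{lM}$ before each replacement. So the process stops after finitely many operations, with $\mathbf w$ irreducible.

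Now $F_i=(\Phi\mathbf w)_i+\sum gh+F_i'+O(\varepsilon^M)$ with moderate $F_i'\in\mathcal P_{b-1}$. Apply the induction hypothesis, with a sufficiently large exponent, to the factors $g,h$, the $F_i'$, and the remaining given polynomials. By (1), the products are then approximated within $O(\varepsilon^M)$. This proves the claim.

Apply the claim to $P,Q$ with $M=N+1$, and let $u$ list the entries of all the tuples. If there are none, take $u=y_1$.

*Step 2: the gradients are nondegenerate.* Let $\Gamma_{ij}=\langle\nabla u_i,\nabla u_j\rangle$. The operator $\mathcal L=\operatorname{div}\nabla-y\cdot\nabla$ acts on $\mathcal H_b$ as multiplication by $-b$, and
$$2\langle\nabla f,\nabla g\rangle=\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf .$$
Hence $\Gamma_{ij}$ and $\langle\nabla\Gamma_{ij},\nabla u_l\rangle$ have bounded moments of every order.

We claim that $\mathcal B=\{\lambda_{\min}(\Gamma)<\rho\}$ has negligible measure. Otherwise $\mu(\mathcal B)\ge\varepsilon^M$ along a subsequence, for some $M$. The set $\{\operatorname{tr}\Gamma>1/\tau\}$ has negligible measure, and the unit sphere of $\mathbb R^m$ has a $\tau^{3d+4}$-net of moderate size. Thus there are a unit vector $a$ and a set of measure at least $\varepsilon^{M'}$ on which
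$$|\nabla(a\cdot u)|\le2\tau^{3d+3},\qquad \operatorname{tr}\Gamma\le1/\tau .$$

Let $a^{(b)}$ be the part of $a$ of weight $b$, and take the largest $b$ with $|a^{(b)}|\ge\tau^{3b}$. Put $f=\sum_{b'\le b}a^{(b')}\cdot u$. On the same set, for large $s$,
$$|\nabla f|\le2\tau^{3d+3}+d\,\tau^{3b+5/2}<\tau^{3b+2}.$$
If $b\ge2$, apply Lemma 4.1 to $f/C$ with $c=1/(6d+4)$. It gives a decomposable $w_0$ with $\|a^{(b)}\cdot u-w_0\|\le\tau^{3b+1}$. If $b=1$, this holds with $w_0=0$, because $\|f\|=|\nabla f|$. Dividing by $|a^{(b)}|$ contradicts irreducibility.

*Step 3: integration by parts.* Take a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $[0,m]$ and $0$ on $[2m,\infty)$. Put $\chi=\psi(\rho\operatorname{tr}\Gamma^{-1})$, with $\chi=0$ where $\Gamma$ is singular. Then $\chi$ is smooth, and $\|\Gamma^{-1}\|\le2m/\rho$ on its support. Outside $\mathcal B$ we have $\chi=1$ and $\nabla\chi=0$.

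For $|v|\le\varepsilon^\theta=\rho^3$ let
$$V=\sum_i(\Gamma^{-1}v)_i\nabla u_i,\qquad \Theta=\operatorname{div}(\chi V)-\langle y,\chi V\rangle .$$
Then $\langle V,\nabla u_i\rangle=v_i$. Differentiating $\Gamma^{-1}$ and $\chi$, and using $\mathcal Lu_i=-b_iu_i$, we get
$$|\Theta|\le C|v|\rho^{-2}H\,(\chi+1_{\mathcal B})\le C\rho H\,(\chi+1_{\mathcal B}),\qquad H=\sum_i|u_i|+\sum_{i,j,l}|\langle\nabla\Gamma_{ij},\nabla u_l\rangle| .$$
Since $H$ has bounded moments of every order, $\int(|\Theta|-\chi)_+\,d\mu$ is at most a negligible number $\iota$ that does not depend on $v$.

Let $F:\mathbb R^m\to[0,1]$ be smooth with compact support, and put $I(t)=\int F(u+tv)\chi\,d\mu$. Gaussian integration by parts gives $I'(t)=-\int F(u+tv)\Theta\,d\mu$, so $|I'|\le I+\iota$. By Gronwall's inequality, $I(0)\le e\,(I(-1)+\iota)$. Therefore
$$\int F\,d\nu\le3\int F(z-v)\,\nu(dz)+3\iota+\mu(\mathcal B).$$
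Approximating $1_S$ by such functions proves (7). □

The next result concerns polynomials in a bounded number of variables. We write $[g]$ for the Euclidean norm of the coefficients of $g$, and put $\Lambda=\varepsilon^{-1}\ln(1/\varepsilon)$ for $0<\varepsilon\le1/2$.

**Proposition 4.2.** *Let $g_1,g_2$ be polynomials of degree at most $d$ on $\mathbb R^m$. Suppose that $|g_1|+|g_2|\le5$ on a subset of the unit ball of volume at least $c_0\varepsilon$. The following statements hold with $C=C(m,d,c_0)$.*

a) *Let $g=s_1g_1+s_2g_2$ with $|s_i|\le1$, let $v$ be a unit vector, and let $1\le J\le d$. If $\partial_v^{J+1}g=0$ and $\deg\partial_vg\le J$, then $[\partial_vg]\le C\Lambda^J$.*

b) *There are $s_1,s_2$ with $|s_1|+|s_2|=1$ and $[s_1g_1+s_2g_2]\le C\Lambda^{d-1}$.*

*Proof.* a) Let $z$ be uniform in the cylinder $\{x+tv:x\perp v,\ |x|\le1,\ |t|\le1\}$, which contains the ball. On the segment through $z$ parallel to $v$, the polynomial $g$ has degree at most $J$ and $L^2$ norm at least $c|\partial_vg(z)|$. Apply (1) first on this segment and then to $\partial_vg$ on the cylinder:
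$$c\varepsilon\le\mathsf E\min\{1,|\partial_vg(z)|^{-1/J}\}=\int_0^1\mathsf P\big(|\partial_vg(z)|<t^{-J}\big)\,dt\le\frac{c\varepsilon}2+C[\partial_vg]^{-1/J}\ln\frac1\varepsilon .$$
This proves a).

b) Let $f_1,f_2$ be the homogeneous parts of degree $d$ of $g_1,g_2$. For a unit vector $v$, the polynomial $g=f_2(v)g_1-f_1(v)g_2$ satisfies
$$\partial_v^dg=0,\qquad \nabla\partial_v^{d-1}g=(d-1)!\,(f_2\nabla f_1-f_1\nabla f_2)(v).$$
Since $d\ge2$, part a) with $J=d-1$, applied to a multiple of $g$, yields
$$\max_{|v|=1}|f_2\nabla f_1-f_1\nabla f_2|(v)\le C\Lambda^{d-1}\big([f_1]^2+[f_2]^2\big)^{1/2}. \tag{8}$$

Both sides are unchanged when the pair $(f_1,f_2)$ is rotated. Rotate it so that the coefficient vectors are orthogonal and $[f_1]\le[f_2]$. The left side of (8) vanishes only for linearly dependent pairs. By compactness of the set of orthonormal pairs, it is at least $c[f_1][f_2]$. Hence some $g=s_1g_1+s_2g_2$ with $|s_1|+|s_2|=1$ satisfies $[g_{(d)}]\le C\Lambda^{d-1}$, where $g_{(j)}$ denotes the homogeneous part of degree $j$.

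We extend this bound to $j=d-1,\dots,0$ by descending induction. Choose a unit vector $v$ with $|g_{(j)}(v)|\ge c[g_{(j)}]$. On the whole ball,
$$|\partial_v^jg|\ge K:=c[g_{(j)}]-C\Lambda^{d-1}.$$
If $j=0$, then $K\le5$. If $j\ge1$ and $K>0$, we use the sublevel estimate [3]: a function on an interval whose $j$-th derivative is at least $K$ in modulus takes values in $[-5,5]$ on a set of length at most $CK^{-1/j}$. Applied on lines parallel to $v$, it gives $K\le C\varepsilon^{-j}$. In all cases $[g_{(j)}]\le C\Lambda^{d-1}$. □

We can now describe the tests. Given $m_0$, let $\mathcal S_b$ consist of the elements of $\mathcal P_d$ of the form $h(u_1,\dots,u_{m_0})$ with $\deg h\le d$ and $u_i\in\mathcal P_b$. This set depends on only $O(k^b)$ parameters.

**Theorem 4.1.** *For every $0<\eta<1$ there are $m_0$ and $\varepsilon_0>0$, independent of $k$, with the following property. If $\varepsilon<\varepsilon_0$ and $A=\{P>0\}$, then every test $T_{A,B}$ is a sum $T_1+\dots+T_d$ of elements of $\mathcal P_d$ such that*
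$$\|T_b\|\le\varepsilon^{\,b-d-\eta}\quad(1\le b\le d),\qquad T_b\in\mathbb RP+\mathcal S_b\quad(1\le b<d). \tag{9}$$

*Proof.* Normalize $P,Q$ by (2), and write $T=T_{A,B}=tP-(1-t)Q$. Put
$$\varepsilon_1=\mu(E)\ge\varepsilon,\qquad N=2d+4,\qquad \zeta=\varepsilon^{2d+2},\qquad \theta=\frac{\eta}{2d+2},\qquad \delta=\varepsilon^\theta .$$
The letter $K$ denotes quantities of the form $C\delta^{-2d-1}\ln^d(1/\varepsilon)$. Each is at most $\varepsilon^{-\eta}$ when $\varepsilon$ is small.

*Step 1: reduction to a ball in $\mathbb R^m$.* By (2), $|P|+|Q|\le4$ on a subset of $E$ of measure at least $\varepsilon_1/2$. By (1) and (2), the norms of $P$ and $Q$ lie between $\varepsilon$ and $C\varepsilon^{-d}$. Take $u,p,q,\nu$ from Proposition 4.1.

Both $|P-p(u)|$ and $|Q-q(u)|$ are at most $\zeta$ outside a set of measure $2\varepsilon^4$. By (1), each of the events $|P|\le3\zeta$, $|Q|\le3\zeta$ and $|u|>1/\delta$ has measure $O(\varepsilon^2)$. Hence the set
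$$G=\{z:\ pq<0,\ |p|+|q|\le5,\ |p|>2\zeta,\ |z|\le1/\delta\}$$
satisfies $\nu(G)\ge\varepsilon_1/3$. Markov's inequality and (2) also give, for $M\ge2$,
$$\nu(pq<0,\ |p|>\zeta,\ |q|\ge M)\le2\varepsilon_1/M+2\varepsilon^4. \tag{10}$$

By (7), $\nu(G-\delta x)\ge\varepsilon/10$ for every $x$ in the unit ball. By Fubini's theorem there is a point $z_0$ such that $z_0+\delta x\in G$ for a fraction at least $\varepsilon/10$ of these $x$. Necessarily $|z_0|\le2/\delta$.

Write $g^*(x)=g(z_0+\delta x)$. Proposition 4.2 applies to $p^*,q^*$, and every $g$ of degree at most $d$ satisfies
$$\|g(u)\|\le C[g]\le C\delta^{-2d}[g^*]. \tag{11}$$

*Step 2: the norm of the test.* Proposition 4.2 b) and (11) give $\|s_1P+s_2Q\|\le K\varepsilon^{1-d}$ with $|s_1|+|s_2|=1$. The polynomial $T'=|s_1|P-|s_2|Q$ lies on the segment defining $T$. Outside $E$ we have $|T'|\le|s_1P+s_2Q|$, while $\int_E|T'|\,d\mu=\varepsilon_1\le1$. Thus, by (1),
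$$\|T\|\le\|T'\|\le C\|T'\|_{L^1}\le K\varepsilon^{1-d}. \tag{12}$$

*Step 3: splitting by weight.* Let $g=tp-(1-t)q$. Write $g=g_1+\dots+g_d$, where $g_b$ collects the monomials whose heaviest variable has weight $b$. The constant term is included in $g_1$. Then $g_b(u)\in\mathcal S_b$.

Let $z_i$ have weight $b\ge2$, and put $J=\max\{1,d-b\}$. Since $g$ has weighted degree at most $d$, we have $\deg\partial_ig\le J$. Moreover $b(J+1)>d$. This is clear for $b=d$, and otherwise $b(J+1)-d=(b-1)(d-b)>0$. Hence $\partial_i^{J+1}g=0$.

Proposition 4.2 a) and (11) give $[\partial_ig]\le K\varepsilon^{-J}$. It follows that
$$[g_b]\le K\varepsilon^{b-d}\quad(2\le b<d),\qquad [g_d]\le K\varepsilon^{-1},\qquad \|g_1(u)\|\le K\varepsilon^{1-d}. \tag{13}$$
The last bound is obtained from the others and (12) by subtraction.

*Step 4: the variables of weight $d$.* These variables enter linearly, with constant coefficients:
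$$p=a\cdot z+p_0,\qquad q=a'\cdot z+q_0,\qquad g_d=(ta-(1-t)a')\cdot z .$$
Here $a,a'$ are supported on the variables of weight $d$, and $p_0,q_0$ do not involve them. We show that $a'$ is close to a multiple of $a$.

Let $v$ be the component of $a'$ orthogonal to $a$ if $|a|\ge\zeta$, and let $v=a'$ otherwise. Suppose that $M=\delta|v|\ge2$. The shift by $\pm\delta v/|v|$ changes $p$ by at most $\zeta$ and changes $q$ by $\pm M$. Choose the sign so that $\nu(G\cap\{\pm q>0\})\ge\varepsilon_1/6$. The corresponding shift maps this set into the set in (10). By (7),
$$\varepsilon_1/6\le6\varepsilon_1/M+7\varepsilon^4 .$$
Therefore $|v|\le C/\delta$ in all cases.

Consequently $|ta-(1-t)a'-\lambda a|\le C/\delta$ for some $\lambda$, and we may take $\lambda=0$ if $|a|<\zeta$. By (13), $|\lambda|\le K\varepsilon^{-1}/\zeta\le\varepsilon^{-N}$. Since $\|P-p_0(u)-a\cdot u\|\le\varepsilon^N$, we obtain
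$$\|g_d(u)-\lambda(P-p_0(u))\|\le K. \tag{14}$$

Now put
$$T_b=g_b(u)\quad(b\le d-2),\qquad T_{d-1}=g_{d-1}(u)+\lambda(P-p_0(u)),\qquad T_d=T-\sum_{b<d}T_b .$$
Then (9) follows from (13), (14) and $\|T-g(u)\|\le\varepsilon^N$. □

*Remark 4.1.* The term $\mathbb RP$ in (9) costs only one parameter. We need to accept only one set, the member of $\mathcal N$ nearest to $\Omega_1$, and its polynomial does not depend on the sample.

Let $Z=\widehat L-L_{\Omega_1}$, let $\|Z\|$ be its norm as a functional on $\mathcal P_d$, and let $D=\dim\mathcal P_d\le Ck^d$.

**Proposition 4.3.** *Let $n\ge D$. Then $\mathsf E\|Z\|\le C\sqrt{k^d/n}$. For fixed $m_0$, $P\in\mathcal P_d$ and $1\le b<d$,*
$$\mathsf E\sup\{|Z(T)|:\ T\in\mathbb RP+\mathcal S_b,\ \|T\|\le1\}\le C\sqrt{k^b\ln^{d+2}(2k)/n},$$
*where $C$ does not depend on $P$.*

*Proof.* For $T\in\mathcal H_j$ we have $\widetilde T(x)=(1+\sigma^2)^{j/2}\,T(x/\sqrt{1+\sigma^2})$. Thus $\mathsf E\,\widetilde T(X)^2\le C\|T\|^2$ on $\mathcal P_d$. Summing over an orthonormal basis $e_1,\dots,e_D$ gives $\mathsf E\|Z\|^2\le CD/n$.

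The coordinates of $T\in\mathbb RP+\mathcal S_b$ in this basis are polynomials of degree at most $d+1$ in $H\le Ck^b$ parameters. By Warren's theorem [15], $s$ such polynomials produce at most $(Cs)^H$ sign vectors. Compare each coordinate with all multiples of $1/D$ in $[-1,1]$. Two elements of the unit ball with the same sign vector are at distance at most $D^{-1/2}$. So the set in the supremum has a $D^{-1/2}$-net $\mathcal F$ with $\ln(2|\mathcal F|)\le Ck^b\ln(2k)$. Passing to this net changes the expected supremum by at most $C/\sqrt n$.

Let $\phi=(\widetilde e_1,\dots,\widetilde e_D)$ and $S_i=\phi(X_i)\phi(X_i)^{\top}$. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathsf E\max_{T\in\mathcal F}|Z(T)|\le\frac Cn\Big(\ln(2|\mathcal F|)\ \mathsf E\Big\|\sum_iS_i\Big\|\Big)^{1/2}.$$
For independent positive semidefinite $D\times D$ matrices one has, in the operator norm [14],
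$$\mathsf E\Big\|\sum_iS_i\Big\|\le2\Big\|\sum_i\mathsf ES_i\Big\|+C\ln(2D)\,\mathsf E\max_i\|S_i\| .$$

The first term is at most $Cn$. Further, $\|S_i\|=|\phi(X_i)|^2$ is a nonnegative Gaussian polynomial of degree $2d$ with mean at most $CD$. Hypercontractivity, with an exponent of order $\ln(2n)$, gives
$$\mathsf E\max_i\|S_i\|\le CD\ln^d(2n)\le Cn\ln^d(2D).$$
Hence $\mathsf E\|\sum_iS_i\|\le Cn\ln^{d+1}(2k)$, and the result follows. □

**Theorem 4.2.** *Let $\mu$ be Gaussian, $d\ge2$ and $0\le\alpha<1/2$. For every $0<\eta<1$ there are $C$ and $\varepsilon_0>0$, independent of $k$, such that if $\varepsilon<\varepsilon_0$ and*
$$n\ge C\varepsilon^{-4\eta}\big(k^d\varepsilon^{-2}+k\varepsilon^{-2d}\big), \tag{15}$$
*then $\mathsf P\big(\mu(\widehat\Omega_{n,\varepsilon}\triangle\Omega_1)\le2\varepsilon\big)\ge3/4$ for every admissible $\Omega_1$. Moreover, for all $n,k\ge1$,*
$$R(n,k)\le C_\eta\,r(n,k)^{1-\eta}.$$

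*Proof.* Let $A$ be the member of $\mathcal N$ nearest to $\Omega_1$. Theorem 4.1 and Proposition 4.3 give
$$\mathsf E\max_B|Z(T_{A,B})|\le\frac{C\varepsilon^{-\eta}}{\sqrt n}\Big(k^d+\ln^{d+2}(2k)\sum_{b=1}^{d-1}k^b\varepsilon^{2(b-d)}\Big)^{1/2}.$$

The expression in parentheses is at most $C\varepsilon^{-2\eta}(k^d+k\varepsilon^{2-2d})$. Indeed, if $k\le\varepsilon^{-4}$, the logarithmic factor is at most $C\varepsilon^{-2\eta}$, and the geometric progression $k^b\varepsilon^{2(b-d)}$, $1\le b\le d$, is largest at an endpoint. If $k>\varepsilon^{-4}$, every term of the sum is at most $k^{d-1/2}$.

By (15) and Markov's inequality, $\max_B|Z(T_{A,B})|\le\varepsilon/4$ with probability at least $3/4$. Also,
$$|L_A(T_{A,B})-L_{\Omega_1}(T_{A,B})|\le\varepsilon^{d+1}\|T_{A,B}\|\le d\,\varepsilon^{2-\eta}<\varepsilon/4 .$$
On this event $A$ is accepted, and every accepted set is within $2\varepsilon$ of $\Omega_1$. This proves the first statement.

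For the second, divide the sample into $\lceil C\ln(1/\varepsilon)\rceil$ equal parts and compute the classifier on each. Select a result that lies within $4\varepsilon$ of more than half of the results, if one exists. If each part satisfies (15), Hoeffding's inequality shows that, with probability at least $1-\varepsilon$, more than half of the results are within $2\varepsilon$ of $\Omega_1$. The selected set then exists and is within $6\varepsilon$ of $\Omega_1$.

Thus $R(n,k)\le7\varepsilon$ whenever $\varepsilon<\varepsilon_0$ and $n\ge C\varepsilon^{-5\eta}(k^d\varepsilon^{-2}+k\varepsilon^{-2d})$. Take $\varepsilon=C'r(n,k)^{1/(1+5\eta/2)}$ with $C'$ large. If $\varepsilon<\varepsilon_0$, the condition on $n$ holds. Otherwise $R(n,k)\le1\le\varepsilon/\varepsilon_0$. Since $\eta$ is arbitrary, the proof is complete. □

For the cube in fixed dimension, no decomposition is needed.

**Proposition 4.4.** *Let $\mu$ be uniform on the cube. For every $k\ge1$ and $\eta>0$, we have $R(n,k)\le C_{k,\eta}\,n^{-1/(2d)+\eta}$.*

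*Proof.* By (2), $|P|+|Q|\le4$ on a set of measure at least $\varepsilon/2$. Scale the cube into the unit ball. Proposition 4.2 b) and the argument for (12) give $\|T_{A,B}\|\le C_k\Lambda^{d-1}$. Also $\mathsf E\|Z\|\le C_k/\sqrt n$. The proof of Theorem 4.2 therefore applies with (15) replaced by $n\ge C_k\varepsilon^{-2}\Lambda^{2d-2}$. □

In conclusion, if $\mu$ is Gaussian, and $d$ is odd or $\alpha>0$, then Theorems 3.1 and 4.2 give
$$c\,r(n,k)\le R(n,k)\le C_\eta\,r(n,k)^{1-\eta}\qquad\text{for all }n,k\ge1\text{ and }0<\eta<1 .$$
For even $d$ and $\alpha=0$ the same inequalities hold when $n\le k^{d+1}$, because the term $(k^d/n)^{1/2}$ then dominates. For larger $n$ in that case, a gap remains between the exponents $1/(2d-1)$ and $1/(2d)$. For the cube we have not proved an upper bound with constants independent of $k$. Finally, our classifier searches a net, and we do not know whether the rate can be attained in polynomial time.
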